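# Full Support of Product Multinomial Mixture Priors From a One-Sided Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

Infinite mixtures of product multinomials are widely used as priors for contingency tables. Their main theoretical justification is the theorem of Dunson and Xing (2009) that such priors have full $L_1$ support. Existing arguments control the difference between a random mixture and the target distribution. This article gives a proof that needs no perturbation estimate. If each parameter is at least $t$ times its target, then the mixture is at least $t^{p+1}$ times the target distribution, and equality of the total masses forces the two to be close. We also show that the rank in the theorem must be the nonnegative rank, and we obtain an explicit prior mass bound for the Dirichlet process.

**Keywords:** Contingency table; Dirichlet process; Latent class; Minorization; Nonnegative rank; Prior support

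## 1. INTRODUCTION

Our aim is to prove, as directly as possible, that a mixture of product multinomials rules out no joint distribution of $p$ categorical variables. For instance, the variables may be the nucleotides at the $p$ positions of a binding motif, about whose dependence little is known in advance. The main result of Dunson and Xing (2009), their Theorem 2, gives conditions under which every $L_1$ neighborhood of every joint distribution has positive prior probability.

Their argument has two stages. The first represents the target as a finite mixture, using the singular value decomposition and a tensor extension. The second appeals to continuity of the mixture in its parameters. Both stages need repair. Singular vectors cannot generally be taken nonnegative, as the matrix with rows $(2,1)/6$ and $(1,2)/6$ shows. Also, the final event in their proof confines infinitely many independent vectors to balls of one small radius, and so has probability zero under Dirichlet base measures.

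An elementary replacement for the first stage is well known: condition on all variables but one. It appears in Montúfar (2013), Johndrow, Bhattacharya, and Dunson (2017), and Sumi, Miyazaki, and Sakata (2018). The second stage has been carried over to related models, for example by Russo, Durante, and Scarpa (2018). The simplest correct proof we can assemble from this literature joins an elementary representation to a repaired continuity argument. One either truncates the series, bounds its tail, and applies continuity to the finite part, or separates the error in the weights from the error in the components and telescopes each $p$-fold product.

We remove this stage by using monotonicity. A mixture is a sum of products of nonnegative numbers, so lower bounds on its parameters can be multiplied and unwanted terms can be dropped. The ingredients are familiar. Mixtures are bounded from below in proofs of Kullback–Leibler support (Ghosal, Ghosh, and Ramamoorthi 1999; Wu and Ghosal 2008), where such bounds accompany continuity arguments. Passing from a lower bound to an $L_1$ bound uses the identity in Scheffé (1947), as in Doeblin's minorization argument for Markov chains. Our observation is that, for this prior, the lower bound alone proves the theorem.

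Section 2 defines the prior and states the theorem. Section 3 examines its conditions, and Section 4 comments on the method. The complete proof consists of identity (2) and Appendix A. It uses no outside result and nothing from Section 3.

## 2. SUPPORT OF PRODUCT MULTINOMIAL MIXTURES

### 2.1 Finite Mixtures and Rank

Suppose variable $j$ takes values in $\{1,\ldots,d_j\}$, and write $c=(c_1,\ldots,c_p)$ for a cell of the table. Let $\Pi$ be the set of probability distributions $\pi=(\pi_c)$ on the cells. Let $\mathcal S_d$ be the set of probability vectors of length $d$, with $d=\infty$ allowed. In each of these spaces, $\mathcal N_\varepsilon(u)$ is the open $L_1$ ball of radius $\varepsilon$ about $u$. Inequalities between arrays are entrywise.

A mixture of $k$ product multinomials has the form

$$
\pi_c=\sum_{h=1}^{k}\nu_h\prod_{j=1}^{p}\psi^{(j)}_{hc_j},\qquad \nu\in\mathcal S_k,\quad \psi_h^{(j)}\in\mathcal S_{d_j}. \tag{1}
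$$

Every $\pi\in\Pi$ has this form, with one component for each cell $b$, because

$$
\pi_c=\sum_b \pi_b\prod_{j=1}^{p}1(c_j=b_j). \tag{2}
$$

The *rank* of $\pi$ is the least $k$ for which (1) holds. This is its nonnegative rank (Lim and Comon 2009). By (2), the maximum rank $r$ over $\Pi$ is finite. Allowing zero weights, every $\pi\in\Pi$ satisfies (1) with $k=r$.

### 2.2 Infinite Mixtures and Full Support

The prior $P$ of Dunson and Xing (2009) is the law of

$$
\pi_c=\sum_{h=1}^{\infty}\nu_h\prod_{j=1}^{p}\psi^{(j)}_{hc_j},\qquad \nu\sim Q,\quad \psi_h^{(j)}\sim P_{0j}. \tag{3}
$$

Here $Q$ and $P_{0j}$ are probability measures on $\mathcal S_\infty$ and $\mathcal S_{d_j}$, and $\nu$ and all the $\psi_h^{(j)}$ are mutually independent. Their theorem is as follows.

**Theorem 1**—Suppose that, for every $\delta>0$,

- **i.** $P_{0j}\{\mathcal N_\delta(u)\}>0$ for all $u\in\mathcal S_{d_j}$ and $j=1,\ldots,p$;
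- **ii.** $Q\{\mathcal N_\delta(\nu_0)\}>0$ for all $\nu_0\in\mathcal S_\infty$ that vanish beyond coordinate $r$.

Then $P\{\mathcal N_\varepsilon(\pi^0)\}>0$ for all $\pi^0\in\Pi$ and $\varepsilon>0$.

The proof shows that

$$
P\{\pi:\pi\ge t^{p+1}\pi^0\}>0\qquad\text{for all } 0<t<1. \tag{4}
$$

A distribution in this set has already placed mass $t^{p+1}$ exactly as $\pi^0$ does. Wherever the rest lies, the $L_1$ distance is at most $2(1-t^{p+1})$. The target may have zero cells, and $Q$ and $P_{0j}$ need not have densities.

Statement (4) also gives posterior consistency. On this set, the Kullback–Leibler divergence $\sum_c\pi^0_c\log(\pi^0_c/\pi_c)$ is at most $(p+1)\log(1/t)$, so every Kullback–Leibler neighborhood of $\pi^0$ has positive prior probability. By Schwartz (1965), this property implies that, under independent sampling from $\pi^0$, the posterior probability of each weak neighborhood of $\pi^0$ tends to one almost surely. On a finite table, the weak and $L_1$ topologies coincide.

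## 3. CONDITIONS ON THE PRIOR

### 3.1 Number of Components

Dunson and Xing (2009) introduce rank through sums of outer products of arbitrary real vectors, and then use it as the number of components in (1). We call the least number of such real outer products the *signed rank*, and write $\tilde r$ for its maximum over $\Pi$. Clearly $\tilde r\le r$. The next result shows that using $r$ in condition (ii) loses nothing.

**Proposition 1**—

- **a.** Theorem 1 remains true with a positive integer $k$ in place of $r$ if and only if $k\ge r$.
- **b.** $r=d_1\cdots d_p/\max_j d_j$.
- **c.** If $p=2$, then $\tilde r=r$. For a $2\times2\times2$ table, $\tilde r\le3<4=r$.

Thus, for any table size, either the two readings of the theorem coincide or the signed reading is false. Part (b) is Theorem 3.3 of Sumi, Miyazaki, and Sakata (2018). Montúfar (2013) had obtained it when all $d_j$ equal one prime power. The bound $\tilde r\le3$ is classical (Kruskal 1989). Appendix B includes proofs for completeness.

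### 3.2 Dirichlet Process Mixtures

The default specification of Dunson and Xing (2009) takes each $P_{0j}$ to be uniform. It uses the weights of Sethuraman (1994), $\nu_h=V_h\prod_{l<h}(1-V_l)$, with independent $V_h\sim\text{beta}(1,\alpha)$. One-sided events are easy to measure in this case, because $\{u\in\mathcal S_d:u\ge tu_0\}$ is a copy of $\mathcal S_d$ scaled by $1-t$, whatever the target $u_0\in\mathcal S_d$.

**Proposition 2**—For any $\alpha>0$, this prior satisfies conditions (i) and (ii). Moreover, if $\pi^0$ has rank at most $k$ and $0<t<1$, then

$$
P\{\pi:\pi\ge t^{p+1}\pi^0\}\ \ge\ \frac{\alpha^k\,\Gamma(\alpha)}{\Gamma(\alpha+k)}\,(1-t)^{\alpha+q},\qquad q=k-1+k\sum_{j=1}^p(d_j-1). \tag{5}
$$

Here $q$ is the number of free parameters in (1). The bound depends on $\pi^0$ only through $k$, so it does not deteriorate near the boundary of $\Pi$. Integrating it over $\alpha$ gives full support under any hyperprior on $(0,\infty)$.

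## 4. DISCUSSION

This article has derived the support theorem by multiplying lower bounds. Relative to the original proof, the argument needs no spectral theory and no passage from matrices to tensors. Relative to the repaired continuity proof, which is itself short, it needs no tail estimate, no splitting of the error, and no bound on a difference of products. The same inequality yields $L_1$ support, Kullback–Leibler support, and the explicit bound (5).

Independence is used only to give positive probability to one event involving $\nu$ and the first $r$ components. The argument therefore also covers dependent priors that give such events positive probability, whatever the law of the later components.

## APPENDIX A: PROOF OF THEOREM 1

Write $\pi^0$ in the form (1) with $k=r$, using target vectors $\psi_{0h}^{(j)}$ and $\nu_0$, the latter padded with zeros. Let $m$ be the smallest of their finitely many positive entries, and fix $0<t<1$.

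Let $E$ be the event that $\nu$ and the $\psi_h^{(j)}$ with $h\le r$ each lie within $L_1$ distance $(1-t)m$ of their targets. By (i) and (ii), $E$ is an intersection of $1+rp$ independent events of positive probability, so $\Pr(E)>0$.

On $E$, each entry $a$ of these vectors is at least $t$ times its target $a_0$. This is trivial if $a_0=0$, and otherwise $a\ge a_0-(1-t)m\ge ta_0$. Hence, for every cell $c$,

$$
\pi_c\ \ge\ \sum_{h=1}^{r}(t\nu_{0h})\prod_{j=1}^{p}\bigl(t\psi^{(j)}_{0hc_j}\bigr)\ =\ t^{p+1}\pi^0_c. \tag{A.1}
$$

Since $\pi$ and $\pi^0$ both sum to one, the positive and negative parts of their difference have equal mass. Thus, on $E$,

$$
\|\pi-\pi^0\|_1=2\sum_c(\pi^0_c-\pi_c)_+\ \le\ 2(1-t^{p+1}), \tag{A.2}
$$

which is less than $\varepsilon$ for $t$ close enough to one. ∎

## APPENDIX B: PROOF OF PROPOSITION 1

(a) For $k\ge r$, the modified condition implies (ii). For $k<r$, let each $P_{0j}$ be uniform, and let $Q$ be uniform on $\mathcal S_k$, padded with zeros. Condition (i) and the modified condition (ii) hold, and $P$ is concentrated on the set of distributions of rank at most $k$. This set is closed, being the image of a compact set under the polynomial map (1). It omits any $\pi^0$ of rank $r$, so some neighborhood of that $\pi^0$ has prior probability zero.

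(b) Order the variables so that $d_1$ is largest, and put $R=d_2\cdots d_p$. Conditionally on variables $2,\ldots,p$, only the first variable is random, so each conditional distribution is a product multinomial. Mixing over the at most $R$ conditioning values gives $r\le R$.

For the reverse inequality, let $C$ be the set of cells with $c_1+\cdots+c_p\equiv0\pmod{d_1}$. It has $R$ elements, and no two of them differ in exactly one coordinate. The support of a product multinomial is a Cartesian product, so it can lie in $C$ only if it is a single cell. In any representation (1) of the uniform distribution on $C$, every component of positive weight is therefore a point mass. At least $R$ components are needed.

(c) For $p=2$, a diagonal probability matrix with positive diagonal has signed rank $\min(d_1,d_2)$, which equals $r$ by (b).

For a $2\times2\times2$ table, (b) gives $r=4$. Let $A$ and $B$ be the two $2\times2$ slices of any real tensor of this size. They lie in a hyperplane $\{X:\operatorname{tr}(M'X)=0\}$ with $M\ne0$. Changes of basis in the rows and columns preserve signed rank, so we may assume $M=\operatorname{diag}(1,\gamma)$ with $\gamma\in\{0,1\}$. The hyperplane is then spanned by the rank-one matrices

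$$
X_1=\begin{pmatrix}0&1\\0&0\end{pmatrix},\qquad X_2=\begin{pmatrix}0&0\\1&0\end{pmatrix},\qquad X_3=\begin{pmatrix}-\gamma&-\gamma\\1&1\end{pmatrix}.
$$

Writing $A=\sum_l a_lX_l$ and $B=\sum_l b_lX_l$ expresses the tensor as $\sum_{l=1}^3(a_l,b_l)'\otimes X_l$. Hence $\tilde r\le3$. ∎

## APPENDIX C: PROOF OF PROPOSITION 2

For $u_0\in\mathcal S_{d_j}$, the set $\{u\in\mathcal S_{d_j}:u\ge tu_0\}$ equals $tu_0+(1-t)\mathcal S_{d_j}$. Therefore

$$
P_{0j}\{u:u\ge tu_0\}=(1-t)^{d_j-1}. \tag{C.1}
$$

Next, put $T_h=1-\nu_1-\cdots-\nu_h$, with $T_0=1$. Since $V_h=\nu_h/T_{h-1}$, the density of $(\nu_1,\ldots,\nu_k)$ on $\{\nu_1,\ldots,\nu_k>0,\ T_k>0\}$ is

$$
\prod_{h=1}^k\frac{\alpha}{T_{h-1}}\left(\frac{T_h}{T_{h-1}}\right)^{\alpha-1}\ \ge\ \alpha^k\,T_k^{\alpha-1}.
$$

Let $\nu_0\in\mathcal S_\infty$ vanish beyond coordinate $k$. Substitute $\nu_h=t\nu_{0h}+(1-t)w_h$ for $h\le k$, so that $T_k=(1-t)(1-\sum_h w_h)$. With $W=\{w\in(0,1)^k:\sum_h w_h<1\}$, the Dirichlet integral gives

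$$
Q\{\nu:\nu\ge t\nu_0\}\ \ge\ \alpha^k(1-t)^{\alpha+k-1}\int_W\Bigl(1-\sum_{h=1}^k w_h\Bigr)^{\alpha-1}dw\ =\ \frac{\alpha^k\,\Gamma(\alpha)}{\Gamma(\alpha+k)}\,(1-t)^{\alpha+k-1}. \tag{C.2}
$$

As in (A.2), probability vectors with $u\ge tu_0$ satisfy $\|u-u_0\|_1\le2(1-t)$. So (C.1) gives condition (i), and (C.2) with $k=r$ gives condition (ii).

Finally, represent $\pi^0$ with $k$ components. As in (A.1), the events $\nu\ge t\nu_0$ and $\psi_h^{(j)}\ge t\psi_{0h}^{(j)}$, for $h\le k$ and $j\le p$, together imply $\pi\ge t^{p+1}\pi^0$. They are independent, and multiplying their probabilities gives (5). ∎
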